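# NEAR-TIGHT BOUNDS ON THE SMOOTHING RADIUS NEEDED BY ZEROTH-ORDER SGD WITH LONG-MEMORY MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order SGD with periodically reset momentum was recently shown to find a $(\delta,\epsilon)$-stationary point of a Lipschitz objective in $\mathcal O(d\delta^{-1}\epsilon^{-3})$ iterations, provided that the smoothing radius satisfies $\nu\gtrsim\delta\epsilon/\sqrt d$. We study how far this condition can be relaxed. We consider $d\ge2$, accuracies and radii below mild polylogarithmic thresholds, and a class of long-memory tunings that contains the original tuning as well as tunings without resets. For every tuning in this class, and for spherical or Gaussian directions, we prove a lower bound of
$$\tilde\Omega\Big(\frac{d}{\delta\epsilon^3}+\frac{\sqrt d}{\nu\epsilon^2}\min\Big\{1,\sqrt{\epsilon/\delta}\Big\}\Big)$$
iterations. We match it up to logarithmic factors for spherical directions when $\delta\le\epsilon$, and for Gaussian directions without this restriction. In these cases the critical radius is $d^{-1/2}\min\{\delta\epsilon,\delta^{1/2}\epsilon^{3/2}\}$, up to logarithms. The lower bound comes from a noiseless function of two variables. Despite its random directions, the method synchronizes with a staircase in this function and climbs it without ever sampling a rise.

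## 1 INTRODUCTION

We consider the problem
$$\min_{w\in\mathbb R^d}f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\tag{1}$$
where the loss is nonnegative and Lipschitz, and only its values can be queried. Anonymous (2026) analyzes zeroth-order SGD with momentum,
$$w_t=w_{t-1}-\eta m_{t-1},\qquad v_t=w_t+\gamma(w_t-w_{t-1}),\qquad m_t=(1-\beta)m_{t-1}+\beta\hat g_\nu(v_t;z_t),\tag{2}$$
with $\gamma\in[0,1]$. Their method, ZO-SGDM-PR, sets the momentum to zero every $K$ steps and returns the average iterate of a uniformly random epoch. With $s=\nu/\sqrt d$, the estimator is
$$\hat g_\nu(w;z)=\frac{\ell(w+s\zeta;z)-\ell(w-s\zeta;z)}{2s}\,\zeta.\tag{3}$$
They take $\zeta$ uniform on $\sqrt d\,\mathbb S^{d-1}$, which we call the *spherical* case. We also treat the *Gaussian* case $\zeta\sim\mathcal N(0,I_d)$.

For $G$-Lipschitz losses, the smoothed objective has curvature up to $\rho\asymp\sqrt dG/\nu$. In their analysis, $\rho$ enters only through the condition $\eta\le1/(3\rho)$. This gives $\mathcal O(d\delta^{-1}\epsilon^{-3}+\delta\nu^{-2}\epsilon^{-1})$ iterations, so the leading rate holds for $\nu\gtrsim\delta\epsilon/\sqrt d$.

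There are reasons to expect that this condition is unnecessary. The method of Kornowski & Shamir (2024) works at arbitrarily small radii because it queries a random point of each step. The iterates of (2) are also random, and after a long epoch their spread is much larger than one step. This leads to the following question.

> Can the randomness of the zeroth-order estimator replace smoothing, and if not, how small can the smoothing radius be?

**Contributions.** We show that it cannot, and we locate the critical radius.

- **Sustained ascent (Theorem 1).** Suppose that the memory is long, the gap is large enough for the method to reach full speed, and the stepsize exceeds $1/\rho$ by a polylogarithmic factor. Then there is a noiseless objective along which the iterates rise linearly in time, and no average of them is stationary.
- **A lower bound in $\nu$ (Theorem 2).** The bound in the abstract holds for every admissible tuning (Definition 2), under the size conditions (7).
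- **A matching upper bound (Theorem 3).** Under the same conditions, the $\nu^{-2}$ term improves to $\nu^{-1}$. For Gaussian directions and $\delta\gg\epsilon$, the method tolerates stepsizes beyond $1/\rho$ and radii below $\delta\epsilon/\sqrt d$.

Table 1: Complexity with unit Lipschitz constant and unit gap. Here $T_1=d\delta^{-1}\epsilon^{-3}$. Our rows assume (7) and refer to the best admissible tuning.

| Reference | Algorithm | Range | Complexity |
|---|---|---|---|
| Kornowski & Shamir (2024) | O2NC | all small $\nu$ | $\mathcal O(T_1)$ |
| Xia & Yuan (2026) | any | $\delta\ge\epsilon$, large $d$ | $\Omega(T_1)$ |
| Anonymous (2026) | ZO-SGDM-PR, spherical | $\nu\le\delta/2$ | $\mathcal O(T_1+\delta\nu^{-2}\epsilon^{-1})$ |
| **Ours** | ZO-SGDM-PR, spherical | $\delta\le\epsilon$ | $\tilde\Theta(T_1+\sqrt d\,\nu^{-1}\epsilon^{-2})$ |
| **Ours** | ZO-SGDM-PR, Gaussian | $\delta\le\epsilon$ or $\delta>\epsilon$ | $\tilde\Theta(T_1+\sqrt d\,\nu^{-1}\epsilon^{-2}\min\{1,\sqrt{\epsilon/\delta}\})$ |

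## 2 Related Work

**Oracle complexity** Lin et al. (2022) obtained the rate $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$. Kornowski & Shamir (2024) improved it to $\mathcal O(d\delta^{-1}\epsilon^{-3})$ through the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023). Their theorem fixes one radius, but its proof applies to every smaller radius. Joint lower bounds of this order are due to Zhang et al. (2026) on balls, and to Xia & Yuan (2026) on $\mathbb R^d$ in a restricted parameter range. Those bounds apply to all algorithms and do not involve $\nu$. Ours is specific to (2), and exceeds them by an arbitrarily large factor as $\nu$ decreases.

**Momentum with and without random steps** Zhang & Cutkosky (2024) handle Lipschitz objectives by scaling each momentum step randomly. Ji & Yuan (2026) dispense with random interpolation under weak convexity. Jordan et al. (2023) show that deterministic methods have no dimension-free guarantee for general Lipschitz objectives. Their result does not cover (2), which is randomized.

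**Failure of momentum** Heavy-ball cycles with exact gradients are well studied (Lessard et al., 2016; Goujaud et al., 2023; Pasechnyuk-Vilensky & Takáč, 2026). Banman et al. (2022) study resonance caused by covariate shift, and Kong & Tao (2020) study chaos caused by fine oscillations of the objective.

We borrow three ideas. Raising the objective where the algorithm does not look appears in Drori & Shamir (2020). Trapping a moving particle in a slowly growing wave is standard in accelerator physics, where it rests on phase stability (McMillan, 1945). Modified energies come from backward error analysis (Hairer et al., 2006; for momentum, see Cattaneo & Shigida, 2025).

**Notation** Constants $c,C,L_0$ are positive and depend only on the constant $B$ below; $c$ and $C$ may change between lines. We write $\mathbb E_t$ for expectation given everything before step $t$. A tilde on an asymptotic symbol hides powers of the logarithm $L$ in (7).

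## 3 PRELIMINARIES

**Definition 1.** *Let $\partial_\delta f(w)$ be the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $w$. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$.*

**Assumption 1.** *Each $\ell(\cdot;z)$ is $G$-Lipschitz, and $f(w_0)-\inf f\le\Delta$. Samples and directions are drawn independently at every step.*

**Randomized smoothing** Let $f_\nu$ be the average of $f$ over a ball of radius $\nu$ in the spherical case, and over $\mathcal N(0,s^2I_d)$ in the Gaussian case. It is $G$-Lipschitz and $CG/s$-smooth, and $|f_\nu-f|\le\nu G$. Moreover,
$$\mathbb E\,\hat g_\nu(w;Z)=\nabla f_\nu(w),\qquad\mathbb E\|\hat g_\nu(w;Z)\|^2\le CdG^2.\tag{4}$$
See Nesterov & Spokoiny (2017), Shamir (2017, Lemma 10) and Lin et al. (2022). The Gaussian moment bound follows from the spherical one by conditioning on $\|\zeta\|$.

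**Velocity form** Put $h=\eta\beta$ and number the steps consecutively across epochs. Starting from $w_1=w_0$ and $p_0=0$, the method is
$$v_t=w_t+\gamma p_{t-1},\qquad\tilde p_t=(1-\beta)p_{t-1}-h\hat g_\nu(v_t;z_t),\qquad w_{t+1}=w_t+p_t,\tag{5}$$
where $p_t=0$ if $K$ divides $t$, and $p_t=\tilde p_t$ otherwise. We allow $K=\infty$, meaning no resets.

**Definition 2** (Admissible tuning). *Fix $B\ge8$. A tuning is admissible if:*

- *(A1) either $\beta K\le B$, in which case its memory is $M=K$, or $K=\infty$, in which case $M=1/\beta$;*
- *(A2) $M\ge dG^2/(B\epsilon^2)$;*
- *(A3) $hM^2\le B\delta/\epsilon$.*

Condition (A2) says that the memory is long enough to average the estimator to accuracy $\mathcal O(\epsilon)$. Condition (A3) says that a gradient of size $\epsilon$ moves the iterate by $\mathcal O(\delta)$ within that time. When $\beta K\le B$, both are needed, up to constants, for Theorem 1 of Anonymous (2026) to certify $(\delta,\epsilon)$-stationarity. The tuning in their Corollary 1 is admissible for a universal $B$. Definition 2 imposes no condition involving $\nu$.

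## 4 Main results

### 4.1 Sustained ascent above the stepsize limit

**Theorem 1.** *Let $d\ge2$ and $\gamma\in[0,1]$, and use either estimator. Assume (A1), $L\ge L_0$ and $L^{50}\le M\le e^L$. Let $\Gamma,\Delta>0$ satisfy*
$$hM\Gamma\ge L^{30}\frac{\nu}{\sqrt d},\qquad hM^2\Gamma^2\le L\Delta.\tag{6}$$
*Then there is a noiseless, nonnegative, $\Gamma$-Lipschitz objective $f$ of two coordinates, depending on the tuning, with $f(w_0)=\Delta$ and the following property. With probability at least $1-e^{-L}$,*
$$f(w_t)\ge\frac{3\Delta}{4}+\frac{hM\Gamma^2}{L^{50}}\,t\qquad\text{for all }t\le e^L,$$
*and every $w\in\operatorname{conv}\{w_t:t\le e^L\}$ satisfies $\operatorname{dist}(0,\partial_{\Delta/\Gamma}f(w))\ge\Gamma/L^{25}$.*

*Proof sketch.* The second coordinate has a constant slope, which excludes stationarity. Along the first coordinate, the objective alternates between ramps and lifts.

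A ramp is a gentle descent that brings the iterate to a prescribed speed. A lift is a wave whose wavelength equals one step at that speed. The iterate arrives with an uncontrolled phase, but the growing amplitude of the wave traps that phase away from the crests. We then insert steep rises at the crests without changing the trajectory. Each lift gains more height than the ramp and the second coordinate lose. Appendix A gives the proof. □

**Remark** For $\beta=4/(K+1)$ and $\Gamma=G$, the first condition in (6) reads $\eta\rho\gtrsim L^{30}$. In this regime, the hypothesis $\eta\le1/(3\rho)$ cannot be relaxed by more than a polylogarithmic factor. The second condition ensures that the gap can pay for the first ramp.

### 4.2 The lower bound

Define
$$V=\min\Big\{G,\sqrt{\frac{\Delta\epsilon}{\delta}}\Big\},\qquad T_1=\frac{dG^2\Delta}{\delta\epsilon^3},\qquad T_2=\frac{\sqrt d\,V\Delta}{\nu\epsilon^2}.$$
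From now on we assume
$$d\ge2,\qquad\epsilon\le\frac V{L^{26}},\qquad\nu\le\min\Big\{\frac\delta L,\frac\Delta G\Big\},\qquad\text{where }L=\max\{L_0,\log(T_1+T_2)\}.\tag{7}$$
In particular, $\delta\epsilon\le\Delta$.

**Theorem 2.** *Assume (7). For either estimator and every admissible tuning, there is a noiseless objective satisfying Assumption 1 with the following property. If $T\le c(T_1+T_2/L^{30})$, then with probability at least $3/4$, no point of $\operatorname{conv}\{w_1,\dots,w_T\}$ is $(\delta,\epsilon)$-stationary.*

*Proof sketch.* Large steps are defeated by Theorem 1. Small steps need order $\Delta/(hM\epsilon^2)$ iterations to descend a linear slope. See Appendix B. □

### 4.3 A matching upper bound

The staircase requires steps longer than $s$. If the gap is too small to produce such steps, Gaussian smoothing makes the discretization error exponentially small.

**Lemma 1.** *In the Gaussian case there is a $CG$-Lipschitz function $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with $\Phi(v,0)=f_\nu(v)$ such that, for $0<\|p\|\le s$,*
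$$|\Phi(v+p,p)-\Phi(v,p)-\langle\nabla f_\nu(v),p\rangle|\le CG\|p\|\exp\Big(-\frac{s^2}{4\|p\|^2}\Big).$$

**Theorem 3.** *Suppose that Assumption 1 and (7) hold. Let $W=G$ in the spherical case and $W=V$ in the Gaussian case. For a sufficiently large universal constant $C_1$, set*
$$K=\Big\lceil\max\Big\{\frac{C_1dG^2}{\epsilon^2},\frac{LW\delta}{s\epsilon}\Big\}\Big\rceil,\qquad J=\Big\lceil\frac{C_1\Delta}{\delta\epsilon}\Big\rceil,\qquad\beta=\frac4{K+1},\qquad\eta=\frac{\delta}{\epsilon\beta K^2}.$$
*This tuning is admissible. After $J$ epochs, the output of ZO-SGDM-PR is $(\delta,\epsilon)$-stationary with probability at least $3/4$, and*
$$JK\le C\Big(T_1+L\frac{\sqrt d\,W\Delta}{\nu\epsilon^2}\Big).$$

*Proof sketch.* We follow the momentum-energy argument of Anonymous (2026). For $W=G$, the improvement comes from lengthening the epochs. For $W<G$, we replace $f_\nu$ in the energy by $\Phi$. The energy then keeps the steps short enough for Lemma 1 to apply. See Appendix C. □

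**Corollary 1.** *Assume (7), and either Gaussian directions or $\delta\le\epsilon\Delta/G^2$. The best worst-case complexity over admissible tunings, at success probability $3/4$, is*
$$\tilde\Theta\Big(\frac{dG^2\Delta}{\delta\epsilon^3}\Big(1+\frac{\nu_\star}\nu\Big)\Big),\qquad\nu_\star=\frac{\delta\epsilon V}{\sqrt d\,G^2}.$$

*Proof.* In both cases $W=V$, and $T_2/T_1=\nu_\star/\nu$. Combine Theorems 2 and 3. □

**Remark** Take $G=\Delta=1$, $\delta=\epsilon$ and $\nu=\epsilon^2/d$, subject to (7). Every admissible tuning then needs $\tilde\Omega(d^{3/2}\epsilon^{-4})$ iterations, while O2NC with the same spherical estimator needs $\mathcal O(d\epsilon^{-4})$. At this radius, the extra factor $\sqrt d$ is a cost of the momentum dynamics themselves.

## 5 CONCLUSION

For admissible tunings, the randomness of the two-point estimator does not replace smoothing. The radius allowed by Anonymous (2026) is optimal up to logarithms when $\delta\le\epsilon\Delta/G^2$. For larger $\delta$, Gaussian directions allow a smaller radius, which we also determine up to logarithms.

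Our results do not cover tunings outside Definition 2, such as short memory or finite $K\gg1/\beta$. For spherical directions and $\delta>\epsilon\Delta/G^2$, a gap of at most $G/V$, up to logarithms, remains between our bounds. The powers of $L$ are large and unoptimized, so the lower bound is an asymptotic statement.

## A ANALYSIS OF THE HARD INSTANCE

We translate so that $w_0=0$, and take $L_0$ large enough for all comparisons below.

### A.1 Probabilistic conventions

Let $\xi_t,\xi'_t$ be the first two coordinates of $\zeta_t$. For both estimators, each has tail $\mathbb P(|\xi|>r)\le2e^{-r^2/2}$. We replace their joint law by its conditioning on $\xi^2,\xi'^2\le10L$. The original and conditioned sequences can be coupled to agree for $e^L$ steps, except with probability $4e^{-4L}$.

The conditioned pairs are i.i.d. and invariant under swapping and separate sign changes. They satisfy
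$$\kappa:=\mathbb E\xi^2\in[0.9,1.1],\qquad\mathbb E\xi^4\le4,\qquad\mathbb P(|\xi\xi'|\ge c)\ge c.$$
The last bound follows from the Paley–Zygmund inequality. Indeed, before conditioning, $\mathbb E\xi^2\xi'^2\ge1/2$ and $\mathbb E\xi^4\xi'^4\le C$.

Call an event *negligible* if its probability is at most $e^{-cL^2}$. A union of $e^{CL}$ negligible events is negligible.

Say that martingale differences $N_t$ have *scale* $\varsigma$ if $|N_t|\le CL\varsigma$ and $\mathbb E_tN_t^2\le C\varsigma^2$. Freedman's inequality (1975) bounds the probability of a deviation $r$ by $2\exp(-r^2/(2S+2Rr/3))$, when increments are at most $R$ and the total conditional variance is at most $S$. Consequently, for predictable weights with $|c_t|\le C$ and $\sum c_t^2\le Cm$, where $m\ge L^4$,
$$\Big|\sum_tc_tN_t\Big|\le L\varsigma\sqrt m\quad\text{outside a negligible event.}\tag{8}$$
If a scale bound holds only within a region, we set $N_t=0$ after the first exit. The resulting estimates will show that no premature exit occurs.

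### A.2 The construction

Set
$$\omega=\frac{L^5}{\sqrt M},\qquad n=\Big\lfloor\frac M{L^{20}}\Big\rfloor,\qquad D=\lceil L^2\sqrt M\rceil.$$
Since $M\ge L^{50}$,
$$\omega\le L^{-20},\qquad n\omega^2\le L^{-10},\qquad\frac{L^{10}}2\le n\omega\le\sqrt M,\qquad D\le\frac{4n}{L^3},\qquad\frac{LD}M\le\frac{2\omega}{L^2}.\tag{9}$$

We define a force $\phi:\mathbb R\to\mathbb R$ with period $P=X+n+6D$, where $X$ is chosen below. One cell consists of a *ramp* $[-3D,X+3D)$ followed by a *lift* of length $n$.

**Ramp without resets.** Take $X=LM$ and $\phi=\beta$.

**Ramp with resets.** Let $\beta'=\beta+\gamma/K^2$ and $t_1=K-n-6D\ge K/2$. Define
$$Z_1=1,\qquad Y_0=0,\qquad Y_t=(1-\beta')Y_{t-1}-Z_t/K^2,\qquad Z_{t+1}=Z_t+Y_t.$$
Because $(1-\beta')^K\ge c$, induction gives, for $t\le K$,
$$\tfrac12\le Z_t\le1,\qquad ct/K^2\le-Y_t\le t/K^2.$$
In particular, $Z_t$ decreases and $Z_{t_1}\le1-c$. Put $b=-1/Y_{t_1-1}$ and $X=b(1-Z_{t_1})$, both of order $K$. On the ramp, take $\phi(x)=(b-x)/K^2$.

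In both cases, the ramp force is affine and bounded by $C/M$.

**Lift.** In *lift coordinates*, measured from its left endpoint, set
$$\phi(x)=\beta+\pi a(x)\sin2\pi x,\qquad a(x)=\omega^2(1+x/n),\qquad0\le x<n.$$
Its *risers* are the intervals $[k-L^{-2},k+L^{-2}]$ for integers $k\in[n/2,n-2]$. Let $\mathcal R$ be the union of the risers of all lifts.

**Objective.** Define $\Psi$ by $\Psi(0)=0$ and $\Psi'=-\phi+L^{24}M^{-1}\mathbf 1_{\mathcal R}$. Put
$$g=\Gamma/L^{25},\qquad\lambda=\kappa hMg,\qquad E_0=\lambda gM.$$
Writing the first two coordinates of $w$ as $\lambda x$ and $\lambda x'$, define
$$F(w)=E_0\big(\Psi(x)+x'/M\big),\qquad f=\max\{F+\Delta,0\}.$$
We have $\partial_2F=g$ and $|\partial_1F|\le g(L^{24}+CL^{10})$. Hence $F$ is $2\Gamma/L$-Lipschitz.

**Auxiliary run.** We first analyze (5) on $F$ with the risers omitted. Let $x_t,q_t,y_t$ be the first coordinates of $w_t,v_t,p_t$, divided by $\lambda$. Between resets,
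$$q_t=x_t+\gamma y_{t-1},\qquad y_t=(1-\beta)y_{t-1}+A_t,\qquad x_{t+1}=x_t+y_t,$$
$$A_t=\kappa^{-1}\big(\xi_t^2\bar\phi_t-\xi_t\xi_t'/M\big).\tag{10}$$
Here $\bar\phi_t$ is the average of $\phi$ over the *window* $[q_t-\sigma|\xi_t|,q_t+\sigma|\xi_t|]$, with $\sigma=s/\lambda$. By (6), $\sigma\le2L^{-5}$, so every window has half-width at most $L^{-4}$.

The noise $N_t=A_t-\mathbb E_tA_t$ always has scale $\omega^2$. If $q_t$ is in a ramp, at distance at least $L^{-4}$ from its ends, then $N_t$ has scale $1/M$ and $\mathbb E_tA_t=\phi(q_t)$.

### A.3 Crossing a lift

The next two lemmas use lift coordinates and concern (10) continued without resets. Their probabilities are conditional on the past. The first says that the queries cannot keep landing near the crests.

**Lemma 2.** *Let $m=\lceil L^3/\omega\rceil$, and let $k$ be an integer determined before step $t$ with $1\le k\le n-1-m$. The event*
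$$|q_{t+i}-k-i|\le1/8\qquad\text{for all }0\le i\le m$$
*is negligible.*

*Proof.* We show that, from any state, the same event with $m$ replaced by $m_0=\lceil CL/\omega\rceil$ has probability at most $1-c$. Applying this successively to $\lfloor m/m_0\rfloor\ge cL^2$ intervals proves the lemma.

Divide the steps after $t$ into blocks of length $l=\lceil1/\omega\rceil$. Let $\mathcal G$ be the event that $|\xi_t\xi'_t|\ge c$ and that each of the first $CL$ blocks has $\sum\xi_j^2\ge l/2$. By Chebyshev's inequality, the second requirement fails with probability at most $CL/l$. Hence $\mathbb P(\mathcal G)\ge c$.

Pair direction sequences that differ only in the sign of $\xi'_t$. This pairing preserves probability and preserves $\mathcal G$. Suppose that, on $\mathcal G$, both runs stay near the specified integers for $m_0$ steps. Denote their differences by $\mathrm dx,\mathrm dq,\mathrm dy$, ordered so that
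$$\mathrm dx_{t+1}=\mathrm dy_t\ge c/M.$$
Their windows lie within $1/6$ of the same integer, where $\phi'\ge\omega^2$. By induction, all differences remain nonnegative, $\mathrm dq_j\ge\mathrm dx_j$, and
$$\mathrm dy_j\ge(1-\beta)\,\mathrm dy_{j-1}+\tfrac12\omega^2\xi_j^2\,\mathrm dx_j.$$
Also $(1-\beta)^{2l}\ge1/2$. If a block starts with $\mathrm dx=r$, then $\mathrm dy\ge\omega r/8$ throughout the following block. Thus $\mathrm dx$ grows by a factor of at least $9/8$ every two blocks.

Since $\log M\le L$, after $CL$ blocks we have $\mathrm dq>1/4$, a contradiction. So at most one run in each pair on $\mathcal G$ stays near the integers. □

**Lemma 3.** *Suppose that at a time $\tau$ determined by the past,*
$$-5D\le q_\tau\le-1,\qquad|y_{\tau-1}-1|\le LD/M.$$
*Outside a negligible event, for all $\tau\le t\le\tau+n+10D$ we have $|y_{t-1}-1|\le4\omega$, and the window at time $t$ meets no riser.*

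*Proof.* Put $u_t=y_t-1$ and $e_t=u_t-u_{t-1}$. As long as $|u_{t-1}|\le4\omega$, we have $|e_t|\le CL\omega^2$ and
$$q_{t+1}-q_t=1+u_{t-1}+(1+\gamma)e_t\in[1-5\omega,1+5\omega].\tag{11}$$
When the window lies in a ramp, the stronger bound $|e_t|\le CL/M$ holds.

*Entry.* Let $\tau_1$ be the first time after $\tau$ with $q_t\ge1$. Reaching it takes at most $6D$ ramp steps and three other steps. By (9),
$$|u_{\tau_1-1}|\le CLD/M+CL\omega^2\le C\omega/L^2.$$

*Energy.* For $q_t\in[1,n-1]$, averaging the sine over the window gives
$$\mathbb E_tA_t=\beta+\pi\theta a(q_t)\sin2\pi q_t+\mathcal O(\omega^2/n),\qquad\theta=\frac1\kappa\mathbb E\Big[\xi^2\frac{\sin2\pi\sigma\xi}{2\pi\sigma\xi}\Big]\in[\tfrac12,1].$$
Extend $a$ affinely and define
$$H_t=\tfrac12u_{t-1}^2-\theta a(q_t)\sin^2\pi q_t.$$
Stop when $q_t>n-1$ or $|u_{t-1}|>3\omega$. This happens within $2n$ steps. Before stopping, (10) gives
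$$\tfrac12(u_t^2-u_{t-1}^2)=-\beta u_{t-1}^2+\pi\theta a(q_t)u_{t-1}\sin2\pi q_t+u_{t-1}N_t+\mathcal O(\omega^3/n+L^2\omega^4).$$
By (11) and the periodicity of $\sin^2\pi x$,
$$\sin^2\pi q_{t+1}-\sin^2\pi q_t=\pi u_{t-1}\sin2\pi q_t+\mathcal O(L\omega^2).$$
The terms containing $\sin2\pi q_t$ cancel in $H_{t+1}-H_t$. Since $a(q_{t+1})-a(q_t)\ge\omega^2/(2n)$, we obtain
$$H_{t+1}-H_t\le u_{t-1}N_t+C(\omega^3/n+L^2\omega^4)-\frac{\omega^2}{4n}\sin^2\pi q_{t+1}.$$
By (8), all partial sums of $u_{t-1}N_t$ are at most $L\omega^3\sqrt n\le\omega^2/L^4$. The other errors sum to at most $C\omega^2/L^8$, and $H_{\tau_1}\le C\omega^2/L^4$. Therefore, up to and including the stopping time,
$$H_t\le\frac{C\omega^2}{L^4}-\frac{\omega^2}{4n}\sum_{\tau_1<j\le t}\sin^2\pi q_j.\tag{12}$$
As $a(q_t)\le3\omega^2$, this gives $u_{t-1}^2\le7\omega^2$. So the speed condition never triggers the stop.

*Capture.* During the first $\lfloor n/3\rfloor$ steps after $\tau_1$, the query stays below $n/2-1$. Split these steps into blocks of length $2m$, with $m$ as in Lemma 2.

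By that lemma and (11), each complete block has, among its first $m+1$ queries, one at distance more than $1/8$ from $\mathbb Z$. By (11) again, the next $\lfloor1/(80\omega)\rfloor$ queries have distance at least $1/16$ from $\mathbb Z$. Each block thus contributes at least $c/\omega$ to the sum in (12), for a total of at least $cn/L^3$.

Whenever $q_t\in[n/2-1,n-1]$, we conclude that $H_t\le-c\omega^2/L^3$. This forces
$$\operatorname{dist}(q_t,\mathbb Z)\ge cL^{-3/2}\ge2L^{-2}.$$
Hence no window meets a riser.

*Exit.* Crossing $[1,n-1]$ takes at least $n-D$ steps, so at most $11D$ steps remain. All but three have their window in the next ramp. Together they change $u$ by at most $CL\omega^2+CLD/M\le\omega$. □

### A.4 Crossing successive cells

**With resets.** Suppose that an epoch begins at rest, at offset $x^0\in[-D,D]$ from the origin of a cell. Number its steps from 1. On the ramp,
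$$y_t=(1-\beta')y_{t-1}+(b-x_t)/K^2+N_t.$$
Within $K$ steps, a unit impulse in this recursion changes the velocity by at most $2$ and the position by at most $2K$. Indeed, inductively, the position change after $j$ steps is at most $2j$, and the velocity change is at most $1+j(j+1)/K^2\le2$ for $j<K$. Applying (8), for $t\le t_1$,
$$x_t=b(1-Z_t)+x^0Z_t+\mathcal O(L\sqrt K),\qquad y_{t-1}=(x^0-b)Y_{t-1}+\mathcal O(L/\sqrt K).$$
These estimates keep all queries in $[-2D,X+2D]$. At time $t_1$ they give $|q_{t_1}-X|\le2D$ and $|y_{t_1-1}-1|\le LD/M$.

Lemma 3 now covers the remaining $n+6D$ steps. It yields
$$x_K=x_{t_1}+n+6D+\mathcal O(n\omega)=P+x^0Z_{t_1}+\mathcal O(L\sqrt K).$$
The next offset therefore has absolute value at most $(1-c)D+CD/L\le D$. By induction, the run advances one cell per epoch.

**Without resets.** On a ramp, $u_t=(1-\beta)u_{t-1}+N_t$. For a passage starting at time $t_0$, (8) gives
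$$|u_t-(1-\beta)^{t-t_0+1}u_{t_0-1}|\le D/M.$$
The first passage starts at $0$ with $u_0=-1$. Its velocity is at least $1-(1-\beta)^t-D/M$, so it moves backward by at most $2D^2/M\le D$. Each later passage starts at the first query at least one unit inside the ramp, with $|u|\le4\omega$.

In either case, the velocity stays below $1.1$ and exceeds $3/4$ after $2M$ steps. The query first reaches $X$ after between $LM/2$ and $3LM/2$ steps. At that time,
$$|u|\le e^{-L/2}+D/M\le2D/M,$$
where we used $M\le e^L$. Lemma 3 then carries the run to the start of the next passage.

**Both cases.** Each cell takes at most $2LM$ steps. Outside a negligible event, no window used in an update meets a riser, and
$$x_t\ge P\Big(\frac t{2LM}-2\Big)\qquad\text{for all }t\le e^L.\tag{13}$$

### A.5 Proof for Theorem 1

The normalized second coordinate has acceleration $\kappa^{-1}(\xi_t\xi'_t\bar\phi_t-\xi_t'^2/M)$. Its conditional mean is $-1/M$, and its noise has scale $\omega^2$. The momentum weights sum to at most $M$. By (8), its speed is at most $1+L\omega^2\sqrt M\le2$, and hence $x'_t\ge-2t$.

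Over one cell, $\int|\phi|\le CL$, while the risers add a height between $0.9L^2$ and $1.1L^2$. Therefore
$$\Psi(x)=\Lambda x/P+\mathcal O(L^2)\quad\text{on }\mathbb R,\qquad L^2/2\le\Lambda\le2L^2.$$
So $F$ is within $CL^2E_0$ of the linear function $\bar F=E_0(\Lambda x/P+x'/M)$. By (13),
$$\bar F(w_t)\ge E_0\Big(\frac{Lt}{4M}-\frac{2t}M-CL^2\Big)\ge E_0\Big(\frac{2t}M-CL^2\Big).$$
By (6), $L^2E_0\le C\Delta/L^{47}$. It follows that
$$F(w_t)\ge hMg^2t-\Delta/4.$$
Since $\bar F$ is linear, we also have $F\ge-\Delta/4$ on the convex hull of the iterates.

The function $F$ is $2\Gamma/L$-Lipschitz, so $f=F+\Delta$ within distance $2\Delta/\Gamma$ of that hull. Here distance need only be measured in the first two coordinates. In those coordinates, every probe is within $C\lambda\le\Delta/\Gamma$ of an iterate, by (6).

The probes used in updates thus see neither the truncation at zero nor the slope of any riser. By induction on $t$, the true run on $f$ coincides with the auxiliary run. Finally, every subgradient within distance $\Delta/\Gamma$ of the hull has second coordinate $g$. The total failure probability is at most $4e^{-4L}+e^{-cL^2}\le e^{-L}$. □

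## B PROOF FOR THEOREM 2

We may assume $T\le T_1+T_2\le e^L$. By (A2) and (7), $M\ge L^{50}$. By (A3), $hM^2V^2\le B\Delta\le L\Delta$.

Suppose first that $M\le e^L$ and $hMV\ge L^{30}s$. Apply Theorem 1 with $\Gamma=V$. Since $\delta\le\Delta\epsilon/V^2\le\Delta/V$ and $\epsilon<V/L^{25}$, the claim follows.

Otherwise, take $w_0=0$ and $f(w)=\max\{\Delta+2\epsilon w^{[1]},0\}$, where $w^{[1]}$ is the first coordinate. Consider the run on the untruncated linear function, with the original directions. The first coordinate of the estimator is $2\epsilon\xi_t^2$. Thus $w_t^{[1]}$ is nonincreasing, $v_t^{[1]}\ge2w_t^{[1]}$, and
$$\mathbb E[-w_T^{[1]}]\le2\epsilon hMT.$$
If $T\le\Delta/(320hM\epsilon^2)$, Markov's inequality gives $w_T^{[1]}\ge-\Delta/(16\epsilon)$ with probability at least $0.9$.

Except with probability $2e^{-4L}$, all probe offsets in this coordinate are at most $s\sqrt{10L}\le\delta\le\Delta/(\epsilon L^{52})$. Hence all probes, and the $\delta$-neighborhood of the convex hull, lie where $f$ is linear with slope $2\epsilon$. The two runs agree, and no point of the hull is stationary.

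It remains to bound $\Delta/(hM\epsilon^2)$ from below. By (A2) and (A3), it is at least $T_1/B^2$. If $hMV<L^{30}s$, it is at least $T_2/L^{30}$. If $M>e^L$, then by (A3) it is at least $M\Delta/(B\delta\epsilon)\ge(T_1+T_2)/B$. □

## C CONVERGENCE ANALYSIS

### C.1 Proof for Lemma 1

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $k$ be the real Schwartz function with
$$\int k(t)e^{i\alpha t}\,dt=\chi(\alpha)\frac{i\alpha}{e^{i\alpha}-1}.$$
Define $\Phi(v,p)=\int k(t)f_\nu(v+tp)\,dt$. We have $\int k=1$, and both $k$ and $tk$ are integrable. This gives $\Phi(v,0)=f_\nu(v)$ and the Lipschitz bound.

Let $\varphi(t)=f_\nu(v+tp)$ and $\psi=k*\mathbf 1_{[0,1]}$. The Fourier transform of $\psi$ is $\chi$, and
$$\Phi(v+p,p)-\Phi(v,p)=\int\psi\,\varphi'.$$
Split the Gaussian into its components parallel and orthogonal to $p$. This gives $\varphi=\varphi_0*\mathsf n_\tau$, where $\varphi_0$ is $G\|p\|$-Lipschitz and $\mathsf n_\tau$ is the centered normal density with standard deviation $\tau=s/\|p\|\ge1$. Consequently,
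$$\Big|\int\psi\varphi'-\varphi'(0)\Big|\le G\|p\|\,\|\psi*\mathsf n_\tau-\mathsf n_\tau\|_{L^1}.$$
By Cauchy–Schwarz and Plancherel, the $L^1$ norm is at most a constant times the $H^1$ norm of $(1-\chi(\alpha))e^{-\tau^2\alpha^2/2}$. This function vanishes on $[-1,1]$, so its $H^1$ norm is at most $Ce^{-\tau^2/4}$. □

### C.2 Proof for Theorem 3

Admissibility and the bound on $JK$ follow from the parameter choices. In the estimates involving $C_1$ below, $C$ does not depend on $C_1$. We choose $C_1$ first and $L_0$ afterwards. The tuning gives
$$hK^2=\delta/\epsilon,\qquad hK\le s/(LW),\qquad hdG^2JK\le2\Delta.\tag{14}$$

**Discretization error.** If $W=G$, let $\Phi(v,p)=f_\nu(v)$. Otherwise, take $\Phi$ from Lemma 1. We claim that whenever $\|p\|^2\le\sqrt L\,h\Delta$,
$$\Phi(v+p,p)-\Phi(v,p)\le\langle\nabla f_\nu(v),p\rangle+\frac{\beta\|p\|^2}{8h}+hG^2.\tag{15}$$
For $W=G$, smoothness bounds the error by $CG\|p\|^2/s\le C\|p\|^2/(LhK)$, which suffices.

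For $W<G$, (14) gives $h\Delta\le s^2/L^2$. Lemma 1 then bounds the error by $CG\|p\|e^{-L^{3/2}/4}$. Since $K\le2C_1Le^L$, this is at most $G\|p\|\sqrt{\beta/2}$. The AM–GM inequality gives (15).

**Energy.** Define
$$\mathcal E(v,p)=\frac{\|p\|^2}{2h}+\Phi(v,p)-\inf f,\qquad\mathcal E_t=\mathcal E(v_t,p_{t-1}).$$
Then $\mathcal E(w,0)\ge0$ and $\mathcal E_1\le2\Delta$. The Lipschitz bound on $\Phi$ and Young's inequality give
$$\mathcal E(v,p)\ge\mathcal E(w,0)+\frac{\|p\|^2}{4h}-ChG^2\qquad\text{if }\|w-v\|\le2\|p\|.\tag{16}$$
Let $\tau$ be the first time with $\mathcal E_t>\sqrt L\Delta/8$, capped at $JK+1$. By (14) and (16), inequality (15) applies to $p=p_{t-1}$ for every $t<\tau$.

Write $e=\tilde p_t-p=-\beta p-h\hat g_\nu(v_t;z_t)$. Without a reset, the next query would be $\tilde v=v_t+p+(1+\gamma)e$. By (4),
$$\mathbb E_t\frac{\|\tilde p_t\|^2-\|p\|^2}{2h}\le-\frac{\beta-\beta^2}h\|p\|^2-\langle\nabla f_\nu(v_t),p\rangle+ChdG^2.$$
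The Lipschitz bound also gives
$$\mathbb E_t|\Phi(\tilde v,\tilde p_t)-\Phi(v_t+p,p)|\le CG(\beta\|p\|+h\sqrt dG)\le\frac{\beta\|p\|^2}{8h}+ChdG^2.$$
Add these inequalities to (15), using $\beta\le1/4$. At a reset, also apply (16) to $(\tilde v,\tilde p_t)$ with $w=w_t$. For $t<\tau$ we obtain
$$\mathbb E_t[\mathcal E_{t+1}+Q_t]\le\mathcal E_t+ChdG^2,\qquad Q_t=\frac{\beta\|p_{t-1}\|^2}{2h}+\mathbf 1_{\{K\mid t\}}\frac{\|\tilde p_t\|^2}{4h}.$$
Summing and using (14) gives $\mathbb E[\mathcal E_\tau+\sum_{t<\tau}Q_t]\le C\Delta$. Since $\mathcal E\ge-C\Delta$, it follows that
$$\mathbb P(\tau\le JK)\le C/\sqrt L,\qquad\mathbb E\sum_{t<\tau}Q_t\le C\Delta.$$

**Stationarity.** By Markov's inequality, with probability at least $0.9$, we have $\tau>JK$ and the output epoch satisfies $\sum Q_t\le C\delta\epsilon/C_1$. On this event, Cauchy–Schwarz gives, within that epoch,
$$\Big(\sum_t\|p_{t-1}\|\Big)^2\le ChK^2\frac{\delta\epsilon}{C_1}=\frac{C\delta^2}{C_1}.$$
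For large $C_1$, all its queries therefore lie within $\delta/2$ of its average iterate $\bar w$.

Number the steps of that epoch from 1 to $K$. Put $S=\sum_{k=1}^K(1-\beta)^{K-k}\asymp K$ and
$$\bar g=\frac1S\sum_{k=1}^K(1-\beta)^{K-k}\nabla f_\nu(v_k).$$
The vector $-\tilde p_K/(hS)$ is the same average of the estimators. On the event above, its squared norm is at most $C\epsilon^2/C_1$. By (4) and martingale orthogonality, its unconditional mean squared distance from $\bar g$ is at most $CdG^2/K\le C\epsilon^2/C_1$. Hence, with probability at least $0.8$, the queries are localized and $\|\bar g\|\le\epsilon/2$.

In the spherical case, $\nabla f_\nu(v)\in\partial_\nu f(v)$ by Lin et al. (2022, Theorem 3.1). In the Gaussian case, $\nabla f_\nu(v)=\mathbb E\nabla f(v+s\zeta)$, and (7) gives
$$\mathbb P(s\|\zeta\|>\delta/2)\le e^{-cL^2}\le\epsilon/(8G).$$
In both cases, $\nabla f_\nu(v)$ is within $\epsilon/4$ of $\partial_{\delta/2}f(v)$. Thus $\bar g$ is within $\epsilon/4$ of the convex set $\partial_\delta f(\bar w)$, and $\bar w$ is $(\delta,\epsilon)$-stationary. □
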